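# Knowing Partial Dependency under Bounded Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dependence epistemic logic, an agent can know a dependency even though her experiments are disturbed by an unobserved error with $k$ possible values. We ask how many of the recorded experiments she may have to exhibit to justify this knowledge. For each disjunction of global dependency atoms, with observed values ranging over $\mathbb N$, exactly one of three things happens. Either $k+1$ experiments always suffice, or the worst case grows at least quadratically and at most polynomially in $k$, or there is no finite bound for any $k\ge2$. A polynomial-time test tells the cases apart, and they also determine the complexity of deciding what is known. Every positive integer occurs as an exact degree of growth.

## 1 Introduction

Wang [11] added to epistemic logic a modality $\mathcal D_g(X,Y)$ for partial dependency. It says that $X$ and $Y$ can both change while everything else stays fixed. One example in that paper concerns an experiment with an unmeasured error that takes two values. After two runs with different $x$ and different $z$, the agent does not know that $z$ depends on $x$, since the error may be responsible. After three such runs she does know it, because two of them must have had the same error.

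Is this pigeonhole argument the only way to obtain such knowledge? Suppose that the error has $k$ values and that the agent knows a dependency statement from a large table of results. Can she always point to $k+1$ rows that already establish it? If not, how many might she need?

We answer these questions for all disjunctions of global atoms, and then for all positive combinations of them. The answer is sensitive to a distinction that Wang draws for the local modality, between depending on $\{a,b\}$ and depending on $a$ or on $b$. Knowledge of $\mathcal D_g(\{a,b\},c)$ always rests on $k+1$ experiments. Knowledge of $\mathcal D_g(a,c)\lor\mathcal D_g(b,c)$ can require arbitrarily many, even with a binary error. Between these extremes lies a third class of statements, for which the number is polynomial in $k$ but never linear.

Three lines of earlier work are close to ours.

- In team semantics, the largest size of a minimal counterexample to a formula is its coherence level, a notion due to Kontinen [8]. Fröhlich, Kolaitis and Meier [5] classify coherence for disjunctions of two dependence atoms. Barlag et al. [2] leave open whether coherence of quantifier-free formulas is decidable. Our results settle coherence for any number of copies of one arbitrary conjunction of dependence atoms (Corollary 3).
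- Livshits, Kimelfeld and Roy [9] prove a dichotomy for finding a largest subtable that satisfies given functional dependencies. Our decomposition extends their simplification rules, and we borrow their term *marriage*. Negated $\mathcal D_g$ atoms include the degenerate multivalued dependencies [10], which are more general than functional ones and give rise to our third class.
- The graphs we use are Boolean combinations of equivalence graphs. Adenwalla et al. [1] show that combinations of two are perfect, while combinations of three need not be. We determine exactly which disjunctions of dependency atoms always give perfect graphs.

Section 2 sets up the question and Section 3 gives examples. The classification is stated in Section 4 and proved in Sections 5 and 6. Section 7 draws consequences, and Section 8 lists what remains open.

## 2 Preliminaries

Fix a countably infinite set $\mathbb V$ of variables. We recall the part of [11] that we need.

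**Definition 1 (Semantics).** A model $\langle S,T,V,U,\sim_i,\approx\rangle$ consists of worlds $S$, a propositional valuation $T$, variables $V\supseteq\mathbb V$, values $U:S\times V\to\mathbb N$, and two equivalence relations on $S$. A set $W$ is an *evidence* of $\langle X,Y\rangle$ if $W\subseteq X\cup Y$ and $W$ meets both $X$ and $Y$.

- $\mathcal K\varphi$ holds at $s$ iff $\varphi$ holds at every $t\sim_i s$.
- For finite $X,Y\subseteq\mathbb V$, $\mathcal D_g(X,Y)$ holds at $s$ iff there are $u\approx v\approx s$ such that the set of variables in $V$ on which $u$ and $v$ differ is an evidence of $\langle X,Y\rangle$.

A *row* is a function $r:\mathbb V\to\mathbb N$ with finitely many nonzero values, and a *table* is a finite set of rows. Put $\Delta(r,r')=\{x\mid r(x)\ne r'(x)\}$. The next definition generalizes the models of [11, Section 3.2].

**Definition 2 (Error Model).** For a nonempty table $R$ and $k\ge1$, the worlds of $\mathcal M_k(R)$ are the pairs $(r,c)$ with $r\in R$ and $c:R\to\{1,\dots,k\}$. The variables are $\mathbb V\cup\{\varepsilon\}$. At $(r,c)$, each $x\in\mathbb V$ has value $r(x)$, and the error $\varepsilon$ has value $c(r)$. We put $(r,c)\sim_i(r',c')$ iff $r=r'$, and $(r,c)\approx(r',c')$ iff $c=c'$. Propositions play no role.

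**Definition 3 (Certificate).** A *clause* is a formula $\delta=\bigvee_{j=1}^n\mathcal D_g(X_j,Y_j)$ with $n\ge 1$ and all $X_j,Y_j$ nonempty. A table $R$ is a *$k$-certificate* for $\delta$ if $\mathcal K\delta$ holds throughout $\mathcal M_k(R)$. It is *minimal* if no proper subtable is a $k$-certificate. We write $N_\delta(k)$ for the supremum of the sizes of minimal $k$-certificates.

**Definition 4 (Evidence Graph).** Let $F_\delta$ be the family of sets that are an evidence of some $\langle X_j,Y_j\rangle$. For a family $F$ of nonempty sets, the graph $\Gamma_F(R)$ has vertex set $R$, with $r,r'$ adjacent iff $\Delta(r,r')\in F$. When $F$ is clear, $\chi(R)$ and $\omega(R)$ denote its chromatic and clique numbers.

**Lemma 1 (Colouring Lemma).** *For $F=F_\delta$, the table $R$ is a $k$-certificate for $\delta$ iff $\chi(R)>k$.*

*Proof.* The clause holds at $(r,c)$ iff some rows $u,v$ satisfy $c(u)=c(v)$ and $\Delta(u,v)\in F$, that is, iff $c$ is not a proper colouring. The modality $\mathcal K$ ranges over all $c$. ∎

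So a minimal $k$-certificate has chromatic number exactly $k+1$. The pigeonhole argument corresponds to a clique with $k+1$ rows. Such a clique exists for every clause, by letting the rows differ pairwise on exactly $X_1\cup Y_1$. Hence $N_\delta(k)\ge k+1$.

*Remark 1 (Local Dependency).* The modality $\mathcal D_l$ of [11] requires $v=s$ in Definition 1. For $k\ge2$, no disjunction of local atoms is ever known in $\mathcal M_k(R)$, since the current row might have an error shared by no other row. We therefore consider only $\mathcal D_g$.

## 3 Examples

### 3.1 A Single Dependency

For $\mathcal D_g(x,z)$, the rows $(x,z)=(1,1),(2,2),(3,3)$ form a triangle and hence a 2-certificate. This is Wang's example. Theorem 1 will show that for a single atom every minimal certificate is a clique.

### 3.2 One Cause or the Other

Let $\delta=\mathcal D_g(a,c)\lor\mathcal D_g(b,c)$. Two rows are adjacent when they differ on $c$ and on exactly one of $a,b$, and agree elsewhere. The rows
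$$(a,b,c)=(0,0,0),\ (1,0,1),\ (2,0,0),\ (2,1,1),\ (0,1,2)$$
induce a 5-cycle. With a binary error the agent knows $\delta$, although she knows neither disjunct, and she loses this knowledge if any row is discarded. We shall see that $N_\delta(k)=\infty$ for all $k\ge2$.

### 3.3 Any Two of Three

Let $\delta=\mathcal D_g(\{a,b\},c)\lor\mathcal D_g(a,b)$. Rows that vary only on $a,b,c$ are points of $\mathbb N^3$, and two points are adjacent when they differ in at least two coordinates. The agent knows $\delta$ iff the points cannot be covered by $k$ axis-parallel lines. Here we shall obtain $N_\delta(k)=\Theta(k^2)$.

## 4 Classification

From now on, a *family* is either $\emptyset$ or $F_\delta$ for a clause $\delta$. The restriction $F|Z=\{W\in F\mid W\subseteq Z\}$ is again a family: intersect each $X_j,Y_j$ with $Z$ and drop the atoms with an empty side.

**Definition 5 (Block).** The *blocks* of $Z\in F$ are the maximal nonempty subsets of $Z$ that do not belong to $F$.

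The following is a constructive relative of Wang's Generative Theorem.

**Lemma 2 (Block Lemma).** *The blocks of $Z$ are pairwise disjoint proper subsets of $Z$, and can be computed from the clause in polynomial time.*

*Proof.* We maintain a collection of disjoint nonempty sets such that every nonempty subset of $Z$ outside $F$ lies in one of them. Start with $\{Z\}$. If a member $P$ is an evidence of $\langle X_j,Y_j\rangle$, replace it by the nonempty sets among $P\setminus X_j$ and $P\setminus Y_j$. These are disjoint proper subsets of $P$. The invariant persists, because a subset of $P$ outside $F$ misses $X_j$ or $Y_j$. After at most $2|Z|$ steps no member is in $F$, and the members are then exactly the blocks. ∎

**Definition 6 (Decomposition).** The *tree* of a family $F$ has root $F$ and is built recursively.

- If $F=\emptyset$, it has no children.
- If $F$ has a unique maximal member $Z$, with blocks $Z_1,\dots,Z_m$ ($m\ge0$), then $F$ is a *split*, with children $F|Z_1,\dots,F|Z_m$.
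- If $F$ has exactly two maximal members $A,B$, and all blocks of $A$ and of $B$ lie in $C=A\cap B$, then $F$ is a *marriage*, with the one child $F|C$.
- Otherwise $F$ is an *obstruction* and has no children.

A split is *branching* if $m\ge3$, or if $m=2$ and some child is nonempty. The *height* is the largest number of nodes on a branch.

A family, or a clause defining it, is *wild* if its tree contains an obstruction, and *tame* otherwise. A tame family is *intermediate* if its tree contains a branching split, and *simple* otherwise.

A single atom is simple: its blocks are the nonempty sets among $X\setminus Y$ and $Y\setminus X$, and its children are empty. The clause of Section 3.2 is wild, as the block $\{a\}$ of $\{a,c\}$ does not lie in $\{c\}$. The clause of Section 3.3 is intermediate of height 2, with blocks $\{a\},\{b\},\{c\}$.

For fixed $\delta$, the *knowledge problem* asks, given $R$ and $k$, whether $R$ is a $k$-certificate for $\delta$.

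**Theorem 1 (Trichotomy Theorem).** *The class of a clause $\delta$ can be computed in polynomial time.*

1. *If $\delta$ is simple, then $N_\delta(k)=k+1$ for all $k$, and the knowledge problem is in P.*
2. *If $\delta$ is intermediate of height $h$, then for all $k$,*
$$\frac{(k-1)^2}{256}\le N_\delta(k)\le 2^{h-1}(k+1)^h .$$
*The knowledge problem is coNP-complete, but is in P for each fixed $k$.*
3. *If $\delta$ is wild, then $N_\delta(k)=\infty$ for all $k\ge2$, and the knowledge problem is coNP-complete for each fixed $k\ge3$.*

*Proof.* The maximal members of $F_\delta$ are the maximal sets among the $X_j\cup Y_j$. The children of a node are restrictions to disjoint proper subsets of its variables. So the tree has polynomial size, and Lemma 2 computes it in polynomial time.

By Lemma 1 the knowledge problem is in coNP. If $k$ is fixed and $N_\delta(k)$ is finite, it is solved in polynomial time by inspecting all subtables with at most $N_\delta(k)$ rows. The remaining claims are Lemmas 4, 6, 8 and 10 below. ∎

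## 5 Upper Bounds

We use two theorems of König on bipartite multigraphs [4]. The edges can be properly coloured with as many colours as the maximum degree, and the minimum size of a vertex cover equals the maximum size of a matching. The *join* of graphs is their disjoint union with all edges between different parts added. Both $\chi$ and $\omega$ are additive over joins.

**Definition 7 (Flat).** A *$Z$-flat* of $R$ is a class of the equivalence relation $\Delta(r,r')\subseteq Z$ on $R$. The *leading flats* are the $Z$-flats if $F$ is a split, and the $A$-flats and $B$-flats if $F$ is a marriage. In a split, the *cells* of a leading flat are its $Z_i$-flats, for $1\le i\le m$.

On any $Z'$-flat, $F$ and $F|Z'$ define the same graph. This lets us argue by induction on the tree.

**Lemma 3 (Flat Lemma).**

(a) *Let $F$ be a split and $L$ a leading flat. Distinct rows of $L$ with no common cell are adjacent, and different cells share at most one row. If $m\ge1$, every independent subset of $L$ lies in a cell.*

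(b) *If $F$ is a marriage, every leading flat is the join of its $C$-flats.*

(c) *In both cases, $\chi(R)$ is the maximum of $\chi(L)$ over the leading flats $L$.*

*Proof.* (a) A nonempty subset of $Z$ that lies in no block belongs to $F$, which gives the first claim. The second follows from disjointness of the blocks. For the third, fix a row $r$ of an independent set. Every other row differs from $r$ within one block. If two rows $u,v$ used different blocks, then $\Delta(u,v)$ would meet both, making $u$ and $v$ adjacent.

(b) A subset of $A$ or of $B$ that is not contained in $C$ lies in no block of that set, so it belongs to $F$.

(c) For a split, there are no edges between leading flats. For a marriage, form a bipartite multigraph with the $A$-flats on one side and the $B$-flats on the other. For each $C$-flat $P$, put $\chi(P)$ parallel edges between the two leading flats containing it. By (b), each leading flat $L$ has degree $\chi(L)$.

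An edge colouring with $\max_L\chi(L)$ colours gives each $P$ a palette of $\chi(P)$ colours, with which we colour $P$. Adjacent rows share a leading flat, so if their $C$-flats differ then their palettes are disjoint. ∎

**Lemma 4 (Pigeonhole Lemma).** *For a fixed simple $F$, every table satisfies $\chi(R)=\omega(R)$, and this number is computable in polynomial time.*

*Proof.* We use induction on the tree, the case $F=\emptyset$ being trivial. By Lemma 3(c) it suffices to treat a leading flat $L$. In a split with $m=0$, it is a clique. In a marriage, or a split with $m=1$, it is a join of flats to which the induction hypothesis applies.

There remains a split with $m=2$ and empty children. Its cells are independent, so $\chi(L)$ is the least number of cells covering $L$. Regard each row as an edge between its $Z_1$-flat and its $Z_2$-flat. By König's theorem there are $\chi(L)$ rows no two of which share a cell, and they form a clique.

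This recursion computes $\chi$ using maxima, sums and bipartite matchings. ∎

In a branching split, a colour class from one cell can remove a row from another cell. The induction therefore needs subtables that remain representative after deletions.

**Definition 8 (Core).** Fix $k\ge1$. A subtable $R'\subseteq R$ is a *core* of $R$ if, for every set $E$ of rows,
$$|E|+\chi(R'\setminus E)\le k\quad\Longrightarrow\quad\chi(R\setminus E)=\chi(R'\setminus E).$$
We put $\kappa=2(k+1)$ and $w(R)=\min_{E\subseteq R}\big((k+1)\chi(R\setminus E)+|E|\big)$.

If $\chi(R)>k$, then a subtable $R'$ is a core iff $\chi(R')>k$. Indeed, necessity follows by taking $E=\emptyset$, and sufficiency holds because the premise is then never satisfied.

**Lemma 5 (Core Lemma).** *Let $F$ be tame of height at most $h$.*

(i) *Every table $R$ has a core with at most $\kappa^{h-1}w(R)$ rows.*

(ii) *If $F\neq\emptyset$, every leading flat $L$ has a core with at most $\kappa^{h-1}\chi(L)$ rows. For a marriage, half of this number suffices.*

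*Proof.* We use induction on the tree. If $F=\emptyset$, any $\min(|R|,k+1)$ rows form a core, and this number is at most $w(R)$. Now let $F\ne\emptyset$.

*Part (ii) for a marriage.* By (i) for the child, each $C$-flat $P$ of $L$ has a core of size at most $\kappa^{h-2}w(P)\le\kappa^{h-2}(k+1)\chi(P)$. Since $\chi$ is additive over joins, the union of these cores is a core of $L$. Its size is at most $\frac12\kappa^{h-1}\chi(L)$.

*Part (ii) for a split.* If $m=0$, then $L$ is a clique and we keep all of it. Let $m\ge1$ and $t=\chi(L)$. We may assume $t\le k+1$. Otherwise pass to a subtable with chromatic number $k+1$, whose cores are also cores of $L$.

Take a $t$-colouring of $L$ and assign each colour class to a cell containing it. Call a cell $P$ *used* if the number $t_P$ of classes assigned to it is positive. There are at most $t$ used cells, and they cover $L$. A class assigned to another cell has at most one row in $P$, so $w(P)\le(k+1)t_P+t$. Therefore
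$$\sum_{P\text{ used}}w(P)\le(k+1)t+t^2\le\kappa t .$$
Choose a core $P'$ of each used cell by (i) for the children, and let $L'$ be their union. Then $|L'|\le\kappa^{h-1}t$.

To see that $L'$ is a core, let $q=\chi(L'\setminus E)$ and suppose $|E|+q\le k$. Take a $q$-colouring of $L'\setminus E$, and again assign each class to a cell of $L$ containing it. For a used cell $P$, let $q_P$ be the number of these classes assigned to $P$. Let $E_P$ consist of $E$ together with the rows of $P$ that lie in classes assigned to other cells. Then
$$|E_P|\le|E|+q-q_P\qquad\text{and}\qquad\chi(P'\setminus E_P)\le q_P .$$
As $P'$ is a core, $P\setminus E_P$ is covered by $q_P$ independent sets. Substitute these for the classes assigned to $P$, simultaneously for all used $P$.

The resulting $q$ independent sets cover $L\setminus E$. A row of $L'\setminus E$ whose class was assigned to an unused cell keeps its class. If its class was assigned to a used cell $P$, it belongs to $P\setminus E_P$. Finally, a row outside $L'\cup E$ lies in some used cell $P$ and is not in $E_P$. Thus $\chi(L\setminus E)\le q$.

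*Part (i).* For each maximal member $W$ of $F$, select $k+1$ of the $W$-flats with the largest chromatic numbers, or all of them if there are fewer. The selected $W$-flats are disjoint, and each satisfies $\chi(L)\le\chi(R\setminus E)+|E\cap L|$ for every $E$. So their chromatic numbers sum to at most $w(R)$. Let $R'$ be the union of the cores given by (ii) for all selected flats. Then $|R'|\le\kappa^{h-1}w(R)$.

Suppose $q=\chi(R'\setminus E)$ and $|E|+q\le k$. The core property gives $\chi(L\setminus E)\le q$ for every selected $L$. If a $W$-flat $L_0$ was not selected, then one of the $k+1$ selected $W$-flats, say $L$, misses $E$. Hence $\chi(L_0)\le\chi(L)\le q$. By Lemma 3(c), $\chi(R\setminus E)\le q$. ∎

**Lemma 6 (Polynomial Bound).** *If $\delta$ is tame of height $h$, then $N_\delta(k)\le2^{h-1}(k+1)^h$.*

*Proof.* By Lemma 3(c), a minimal $k$-certificate is a single leading flat. It has chromatic number $k+1$ and is its own only core. Apply Lemma 5(ii). ∎

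## 6 Lower Bounds

The lower bounds come from two classes of graphs. Wild families realize one of them, and intermediate families realize the complements of one of them.

**Definition 9 (Configuration).** Let $H$ be a countable graph. A *point* is a pair $(\alpha,p)$, with *layer* $\alpha\in\mathbb N$ and *column* $p$ a vertex of $H$. Distinct points are adjacent if they have the same column, or if they have the same layer and their columns are adjacent in $H$. A *configuration* is a finite set of points with the induced graph.

- It has *type 1* if $H$ is the graph on $\mathbb N^2$ in which distinct pairs are adjacent iff they agree in their first or second coordinate.
- It has *type 2* if, for some function $g$ from columns to $\mathbb N$, two columns are adjacent iff their $g$-values differ.

Every clique of a configuration lies in one layer or in one column. The next lemma is in the style of the fact-wise reductions used in [9].

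**Lemma 7 (Embedding Lemma).** *If $F$ is wild, then for one of the two types, every configuration of that type is isomorphic to some $\Gamma_F(R)$. If $F$ is intermediate, the same holds for the complements of the configurations of one type. In both cases $R$ is computable in polynomial time.*

*Proof.* Every node of the tree is a restriction of $F$, and our rows will vary only on the variables of that node. So we may assume that $F$ itself is an obstruction or a branching split.

Given nonempty sets $W_1,W_2,W_3$, map a triple $(a_1,a_2,a_3)$ to the row whose value at $x$ codes the tuple $(a_i\mid x\in W_i)$, the empty tuple having code $0$. The rows of two triples $a,a'$ then differ exactly on $\bigcup\{W_i\mid a_i\ne a_i'\}$. Represent a point of type 1 by $(\alpha,p_1,p_2)$, and a point of type 2 by $(\alpha,p,g(p))$.

*An obstruction with at least three maximal members.* Let $W_1,W_2,W_3$ be three of them. Each is in $F$, and no union of two or three is. This realizes type 1.

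*An obstruction with two maximal members $A,B$.* We may assume that a block $Z'$ of $A$ is not contained in $B$. Take $(W_1,W_2,W_3)=(B,Z',A)$. Points in one column differ on $B\in F$. Points in one layer differ on $A\in F$ if their $g$-values differ, and on $Z'\notin F$ otherwise. All other pairs differ on a proper superset of $B$, which is not in $F$. This realizes type 2.

*A split with $m\ge3$.* Take $W_i=Z_i$. No block is in $F$, but every union of two or three is. This realizes the complements of type 1.

*A split with $m=2$ and, say, $W\in F|Z_2$.* Take $(W_1,W_2,W_3)=(Z_1,W,Z_2)$. Points in one column differ on $Z_1\notin F$. Points in one layer differ on $Z_2\notin F$ if their $g$-values differ, and on $W\in F$ otherwise. All other pairs differ on a subset of $Z$ meeting both blocks, which is in $F$. This realizes the complements of type 2. ∎

### 6.1 Wild Clauses

**Lemma 8 (Wild Lemma).** *If $\delta$ is wild, then $N_\delta(k)=\infty$ for $k\ge2$, and the knowledge problem is coNP-hard for each fixed $k\ge3$.*

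*Proof.* Fix $k\ge2$ and either type. From a graph $G$ we build a configuration $G^*$ with one layer for each vertex $v$. This layer contains a *terminal* $t_{v,e}$ for each edge $e$ at $v$, and the following hold:

- the only edges between layers are $t_{u,e}t_{v,e}$ for $e=uv$;
- each layer is $k$-colourable, and in every $k$-colouring all its terminals have the same colour.

For type 2, give each edge $e$ a column with $g$-value $0$, in which its two terminals lie. Add to each layer $k-1$ points in fresh columns with $g$-values $1,\dots,k-1$. They form a clique adjacent to all terminals of the layer, as required.

For type 1, name the edges by distinct numbers and put $t_{v,e}=(v,(e,e))$. Order the edges at $v$. For consecutive edges $e,f$, let $I$ consist of $f$ and $k-1$ fresh numbers, and let $J$ consist of $e$ and $k-1$ further fresh numbers. Add to layer $v$ the *link* with columns $(I\times J)\setminus\{(f,e)\}$.

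Grouping by first coordinate partitions the link together with $t_{v,f}$ into $k$ cliques of size $k$. Grouping by second coordinate does the same for the link together with $t_{v,e}$. In a $k$-colouring every colour occurs $k$ times in each of these two sets, so the two terminals have the same colour.

Conversely, a Latin square on $I\times J$ colours the link, and both terminals can take the entry at $(f,e)$, which we may prescribe. There are no edges between different links, and a link is adjacent to no other terminal. Every column of a link has a fresh coordinate, so it occurs in only one layer. Both properties follow.

Thus $G^*$ is $k$-colourable iff $G$ is. Since $k$-colourability is NP-complete for $k\ge3$ [6], Lemmas 1 and 7 give hardness.

Moreover, $G^*-t_{v,e}$ is $k$-colourable whenever $G-e$ is. Let $G$ be the join of an odd cycle of length $n$ and a clique of size $k-2$. It is not $k$-colourable, but becomes so when any cycle edge is deleted. Every $k$-certificate inside the table of $G^*$ therefore contains the $2n$ terminals of the cycle edges, and $n$ is arbitrary. ∎

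### 6.2 Intermediate Clauses

Let $\theta$ denote the least number of cliques covering a graph, which is the chromatic number of its complement. Let $\tau$ denote the vertex cover number.

We use *folding* [3]. If a vertex has exactly two neighbours and they are nonadjacent, then contracting the three vertices into one lowers $\tau$ by exactly 1. This holds because some minimum cover contains either just the middle vertex or just its two neighbours. Part (a) below covers the problem of axis-parallel lines in three dimensions, whose hardness is known [7].

**Lemma 9 (Cover Lemma).**

(a) *For configurations of either type, deciding $\theta\le k$ is NP-hard when $k$ is part of the input.*

(b) *For each $m\ge2$ there is a configuration $P_m$ of both types with $\theta(P_m)=16m-13$, containing $m^2$ points the deletion of any one of which lowers $\theta$.*

*Proof.* Let $G$ be a graph on $\{1,\dots,n\}$ with $\|G\|$ edges, and let $0\le2m\le n$. Define $P(G,m)$ to have the following layers:

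- for each edge $uv$ with $u<v$, a layer with columns $(u,u),(u,v),(v,v)$;
- for $1\le i\le2m$, a layer $\ell_i$ with columns $(0,i),(i,i)$;
- for $1\le j\le m$, a layer $y_j$ with columns $(0,1),\dots,(0,m),(0,m+j)$.

Put $g(0,i)=i+1$, $g(u,u)=0$ and $g(u,v)=1$, for $i\ge1$ and $1\le u<v$. In both types, the layers of the first kind are paths on three points and the others are cliques. So both types give the same graph.

Call the following cliques *lines*: the columns $(u,u)$ and $(0,i)$, the layers $\ell_i$ and $y_j$, and the two edges of each path layer. Every clique lies in a line, and every point lies on exactly two lines. Hence $\theta$ equals $\tau$ of the graph whose vertices are the lines and whose edges are the points.

That graph consists of $G$ with each edge subdivided twice, the paths $(i,i),\ell_i,(0,i)$, and the edges from each $y_j$ to its columns. Fold one subdivision vertex on each edge of $G$, and fold each $\ell_i$. We obtain
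$$\theta(P(G,m))=\|G\|+2m+\tau(G^+),\tag{1}$$
where $G^+$ is $G$ with new vertices $y_j$ adjacent to $1,\dots,m$ and to $m+j$. For $i\le m$, equation (1) remains true if we delete the point $(y_j,(0,i))$ on the left and the edge $y_ji$ on the right.

For $m=0$, equation (1) is a reduction from the NP-complete vertex cover problem [6]. This proves (a).

For (b), let $J_m$ consist of a path $v_1\cdots v_{2m-2}$ and *terminals* $x_1,\dots,x_m$, where $x_i$ is adjacent to those of $v_{2i-2},v_{2i-1}$ that exist. It has $3m-2$ vertices and $4m-5$ edges. It is covered by $m$ cliques, and an independent set without terminals has at most $m-1$ vertices. For each $i$, the set
$$\{v_1,v_3,\dots,v_{2i-3}\}\cup\{x_i\}\cup\{v_{2i},v_{2i+2},\dots,v_{2m-2}\}$$
is independent, has $m$ vertices, and contains $x_i$ as its only terminal.

Let $G$ consist of two copies of $J_m$ and further vertices $m+1,\dots,2m$. The terminals of the first copy are $1,\dots,m$, and the $j$-th terminal of the second copy is adjacent to $m+j$. Then $\|G\|=9m-10$.

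Folding $m+1,\dots,2m$ in $G^+$ leaves two copies of $J_m$ with all $m^2$ edges between their terminals. An independent set must avoid the terminals of one copy, so the independence number is $2m-1$. Deleting any one of the $m^2$ edges raises it to $2m$.

Thus $\tau(G^+)=m+(6m-4)-(2m-1)=5m-3$, and deleting any edge $y_ji$ with $i\le m$ lowers it. By (1), $P_m=P(G,m)$ is as required, the $m^2$ points being $(y_j,(0,i))$ for $1\le i,j\le m$. ∎

**Lemma 10 (Intermediate Lemma).** *If $\delta$ is intermediate, then its knowledge problem is coNP-hard, $N_\delta(k)\ge(k-1)^2/256$ for all $k$, and $N_\delta(3)\ge7$.*

*Proof.* Hardness follows from Lemmas 7 and 9(a).

The quadratic bound is trivial for $k<18$. For $k\ge18$ take $m=\lfloor(k+14)/16\rfloor\ge(k-1)/16$, and add isolated points to $P_m$ until $\theta=k+1$. Lemma 7 turns this into a $k$-certificate. Every $k$-certificate inside it contains the $m^2$ distinguished rows.

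Finally, take three layers with the sets of columns
$$\{(1,1),(1,2),(2,2)\},\qquad\{(2,2),(2,1)\},\qquad\{(2,1),(1,1)\}.$$
With $g=0$ on the diagonal and $g=1$ elsewhere, they induce a 7-cycle in both types. Its complement has chromatic number 4, and deleting any vertex lowers this number. ∎

This completes the proof of Theorem 1.

### 6.3 Degrees of Growth

The exponent in Lemma 6 is attained at every height. Put $\delta_1=\mathcal D_g(x,x)$ and
$$\delta_{d+1}=\delta_d\lor\mathcal D_g(a_d,\,O_d\cup\{b_d\}),$$
where $O_d$ is the set of variables of $\delta_d$, and $a_d,b_d$ are new.

**Theorem 2 (Degree Theorem).** *For each fixed $d\ge1$, $N_{\delta_d}(k)=\Theta(k^d)$.*

*Proof.* The family of $\delta_{d+1}$ is a split with blocks $\{a_d\}$ and $O_d\cup\{b_d\}$, and with children $\emptyset$ and $F_{\delta_d}$. So $\delta_d$ is tame of height $d$, and Lemma 6 gives the upper bound. For the lower bound we show that
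$$N_{\delta_{d+1}}(q+16m-14)\ge m\,N_{\delta_d}(q)\qquad(q\ge1,\ m\ge2).\tag{2}$$
Taking $m=\lfloor k/32\rfloor$ and $q=k+14-16m$ then completes an induction starting from $N_{\delta_1}(k)=k+1$.

Write rows as $(a,b,r)$, where $a,b$ are the values of $a_d,b_d$ and $r$ is a row on $O_d$. For a table $R$, put $R_a=\{(b,r)\mid(a,b,r)\in R\}$. By Lemma 3(a), every colour class fixes either $(b,r)$ or $a$. Hence
$$\chi(R)=\min_E\Big(|E|+\sum_a\chi(R_a\setminus E)\Big),\tag{3}$$
where $E$ ranges over sets of pairs $(b,r)$. Each $\chi(R_a\setminus E)$ is the maximum, over $b$, of the chromatic number for $\delta_d$ of the rows with that value of $b$.

Let $Q$ be a largest minimal $q$-certificate for $\delta_d$. It is a single $O_d$-flat, so we may regard its rows as rows on $O_d$. Fix $u\in Q$.

Map each point $(\alpha,p)$ of $P_m$ to $(\alpha,g(p),r_p)$. Here $r_p=u$ for the columns $(0,i)$, each of which is alone in having its $g$-value. For the other columns, let the $r_p$ be distinct rows that differ only on $x$. The resulting table $R^0$ has the complement of $P_m$ as its evidence graph, so $\chi(R^0)=16m-13$.

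Obtain $R$ from $R^0$ by adding all rows $(y_1,g(p),r)$ with $p$ a column of layer $y_1$ and $r\in Q$. The new pairs $(g(p),r)$, those with $r\ne u$, occur only in layer $y_1$. Removing one of them from $E$ cannot increase the expression in (3), so we may restrict $E$ to pairs occurring in $R^0$.

For such $E$, the term for $y_1$ is $q$ if $E$ contains all the pairs $(g(p),u)$ of that layer, and $q+1$ otherwise. In $R^0$ it is $0$ or $1$ under the same conditions. The other terms are unchanged, so $\chi(R)=q+16m-13$.

Now delete a row $(y_1,g(0,i),r)$ with $i\le m$ and $r\in Q$. The copy of $Q$ containing it becomes $q$-colourable. For every $E$, the term for $y_1$ is then at most $q$ more than its value in $R^0$ with the point $(y_1,(0,i))$ deleted. By Lemma 9(b), the chromatic number drops. Thus every $(q+16m-14)$-certificate inside $R$ contains these $m|Q|$ rows, which proves (2). ∎

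## 7 Consequences

First, a single value of $k$ decides whether the pigeonhole argument is always enough.

**Corollary 1 (Pigeonhole Criterion).** *For a clause $\delta$, the following are equivalent: $\delta$ is simple; all its evidence graphs are perfect; $N_\delta(k)=k+1$ for all $k$; $N_\delta(3)=4$.*

*Proof.* Each condition implies the next, starting from Lemma 4. The last implies the first by Lemmas 8 and 10. ∎

Next, let $\varphi$ be built by $\land$ and $\lor$ from global atoms with nonempty sides, and define $N_\varphi$ as for clauses. Write $\varphi$ as a conjunction of clauses $\gamma_1,\dots,\gamma_n$. If $F_{\gamma_j}\subseteq F_{\gamma_l}$ with $j\neq l$, then $\gamma_l$ is redundant. So we may assume that the families are pairwise incomparable.

**Corollary 2 (Positive Formulas).** *We have $\max_jN_{\gamma_j}(k)\le N_\varphi(k)\le\sum_jN_{\gamma_j}(k)$. Hence $N_\varphi$ is $\Theta(k)$, or is at least quadratic and at most polynomial, or is infinite for all $k\ge2$.*

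*Proof.* Since $\mathcal K$ distributes over conjunction, a certificate for $\varphi$ is a table that is a certificate for every $\gamma_j$. This gives the upper bound.

For the lower bound, take a minimal $k$-certificate $R$ for $\gamma_j$. For each $l\ne j$, choose $W\in F_{\gamma_l}\setminus F_{\gamma_j}$ and add $k+1$ rows that differ pairwise on exactly $W$. Give each such group its own fresh value of a variable not occurring in $\varphi$. The enlarged table is a $k$-certificate for $\varphi$. The added rows are isolated in the evidence graph of $\gamma_j$, so every $k$-certificate for $\varphi$ inside it contains $R$. ∎

Finally, let $\Sigma$ be a nonempty set of functional dependencies $X\to y$, with $y\notin X$, over a finite set $O$ of variables. Let $\psi_{\Sigma,k}$ say that a table over $O$ is a union of $k$ subtables that each satisfy $\Sigma$. In team semantics this is the $k$-fold disjunction of the conjunction of $\Sigma$. Its *coherence level* on finite teams is the supremum of the sizes of its minimal counterexamples.

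**Corollary 3 (Functional Dependencies).** *For each such $\Sigma$ exactly one of the following holds, and we can decide which in polynomial time.*

1. *For every $k$, the coherence level of $\psi_{\Sigma,k}$ is $k+1$. The least $k$ for which a given table satisfies $\psi_{\Sigma,k}$ is computable in polynomial time.*
2. *For every $k\ge2$, the coherence level is infinite. For every $k\ge3$, checking $\psi_{\Sigma,k}$ is NP-complete.*

*Proof.* Two rows over $O$ violate $X\to y$ iff their difference is an evidence of $\langle\{y\},O\setminus X\rangle$. So the counterexamples to $\psi_{\Sigma,k}$ are the $k$-certificates over $O$ for
$$\delta=\bigvee_{(X\to y)\in\Sigma}\mathcal D_g(y,O\setminus X).$$
Every minimal certificate for $\delta$ is a single $O$-flat, and the tables of Lemma 7 vary only on $O$. Hence restricting to tables over $O$ loses nothing.

If $W\cup W'$ contains $y$ and avoids $X$, then so does one of $W,W'$. Thus the subsets of $O$ outside $F_\delta$ are closed under union, and every split in the tree has at most one block. So $\delta$ is simple or wild, and Theorem 1 applies. ∎

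## 8 Conclusions and Future Work

Under a $k$-valued error, the pigeonhole argument accounts for all knowledge of a clause, for every $k$, exactly when the clause is simple. For the other clauses, the evidence that may be needed is either polynomial in $k$ and at least quadratic, or unbounded. The decomposition tree determines which.

Several questions remain. We have the exact order of $N_\delta$ for intermediate clauses of height 2 and for the clauses of Theorem 2, but not for all intermediate clauses. We do not know whether it is always an integer power of $k$. Our lower bounds use observed variables with many values, and it would be useful to know how they change when those ranges are restricted. Finally, we have treated only positive statements. Knowledge of a formula containing negated atoms can be lost when experiments are added, so such formulas call for a different notion of certificate.
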